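# Tight bounds on quantum advantage in learning to reproduce quantum experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare classical and quantum machine learning (ML) models that learn from runs of an unknown process with $m$ output qubits. Huang, Kueng and Preskill proved that if a quantum model predicts an expectation value with average error $\epsilon$ after $N_{\rm Q}$ runs, then a classical model reaches error $O(\epsilon)$ after $O(mN_{\rm Q}/\epsilon)$ runs. Their theorem concerns numerical predictions, made on all inputs. We extend it to models whose predictions are quantum states, such as the entire output state of the experiment, and whose memory may be used up after $T$ predictions. For pure target states, a classical model needs only
$$O\!\left(\frac{mN_{\rm Q}}{\epsilon}\right)\cdot 2^{O(mN_{\rm Q}/(\epsilon T))}$$
runs. The earlier theorem is a special case with $T\to\infty$. We show that the prefactor and the exponent are both optimal up to constants. The same exponent holds for mixed outputs, at a cost polynomial in their rank and in $1/\epsilon$.

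## I. Introduction

A learner with a quantum memory can run an unknown experiment coherently and postpone all measurements. A basic question is how many runs this saves. Huang, Kueng and Preskill (HKP) [1] studied it for functions
$$f_{\mathcal E}(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big),\tag{1}$$
where $\mathcal E$ is an unknown channel with $m$ output qubits and $O$ is a known observable with $\|O\|\le1$. Their main theorem says that, at average squared error $\epsilon$, one coherent run is worth at most $O(m/\epsilon)$ measured runs. They also showed that this factor is attained against learners that measure only $O$.

Their proof treats the trained quantum model as a table of numbers, one for each input. A quantum model can be asked for something different. It can hand over the state $\mathcal E(|x\rangle\langle x|)$ itself, for use in a later experiment. It may also consume its memory in doing so, and therefore answer only a limited number $T$ of requests.

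The two extremes behave very differently. At $T=1$, a model can store an unknown state and return it, whereas a classical learner needs exponentially many copies. Less trivial exponential separations are also known [2]. As $T\to\infty$, coherent strategies become measure-and-prepare strategies [2–4]. The decay of the advantage with $T$ has been computed for particular tasks [5].

We determine the largest possible advantage as a function of $T$. It is governed by the ratio
$$R=\frac{mN_{\rm Q}}{\epsilon T}.\tag{2}$$
Our first result is that a classical model matches the quantum model after $O(mN_{\rm Q}/\epsilon)\,2^{O(R)}$ runs, for every family of channels and every input distribution. This contains the HKP theorem, with no loss in its scaling. Our second result gives learning problems on which both factors are needed at once. Our third result treats mixed output states.

As in [1], we count runs of the experiment and ignore computation time. The main difficulty is the regime $R\gg1$. There the $T$ answers need not identify the process even approximately, so the decoding argument of [1] does not apply.

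## II. Machine learning settings

The channel $\mathcal E$ maps $n$ qubits to $m$ qubits and belongs to a known set $\mathcal F$. Inputs $x\in\{0,1\}^n$ follow a known distribution $\mathcal D$, and $\omega_{\mathcal E}(x)=\mathcal E(|x\rangle\langle x|)$. Hilbert spaces are finite dimensional, logarithms are natural, and $m,N_{\rm Q},T\ge1$.

We use the infidelity and the Bures distance,
$$\iota(\rho,\sigma)=1-\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad B(\rho,\sigma)^2=2-2\|\sqrt\rho\sqrt\sigma\|_1 .$$
Both $\sqrt\iota$ and $B$ are metrics that contract under channels, and $\iota\le B^2\le2\iota$. For probability distributions, $B(p,q)^2=\sum_o(\sqrt{p_o}-\sqrt{q_o})^2$.

*Targets:* A pure target assigns a pure state $\phi_{\mathcal E}(x)$, written as a projector, to each channel and input. We call it *measurable* if some fixed POVM on $\omega_{\mathcal E}(x)$ has outcome distributions $p_{\mathcal E}(x)$ obeying
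$$\kappa^{-1}\iota\big(\phi_{\mathcal E}(x),\phi_{\mathcal E'}(x)\big)\le B\big(p_{\mathcal E}(x),p_{\mathcal E'}(x)\big)^2\le\kappa\,\iota\big(\phi_{\mathcal E}(x),\phi_{\mathcal E'}(x)\big)\tag{3}$$
for all $\mathcal E,\mathcal E'\in\mathcal F$ and all $x$. We treat $\kappa$ as a constant. There are three main examples.

1. **The output state.** If the outputs are pure, take $\phi_{\mathcal E}=\omega_{\mathcal E}$. A 4-design POVM satisfies $\|p-p'\|_1\ge\frac13\|\phi-\phi'\|_2$ [6]. Since $\|p-p'\|_1\le2B(p,p')$, condition (3) holds with $\kappa=18$.
2. **An outcome distribution.** For arbitrary channels and any POVM, take the coherent sample $\sum_o\sqrt{p_{\mathcal E}(o|x)}\,|o\rangle$. Here $\kappa=2$.
3. **An expectation value.** Apply example 2 to the POVM $\frac12(I\pm O/2)$, which is a measurement of $O$ followed by a coin toss. The probabilities are $\frac12\pm\frac14f_{\mathcal E}(x)\in[\frac14,\frac34]$. The qubits encoding two values $f,f'$ therefore satisfy
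$$|f-f'|^2/48\le\iota\le|f-f'|^2/8 .\tag{4}$$

*Classical ML:* In each of $N_{\rm C}$ rounds, the model chooses $x$ and measures one copy of $\omega_{\mathcal E}(x)$. It finally outputs a classical description of a state $h(x)$ for every $x$. Its error is $\mathbb E_{x\sim\mathcal D}\,\iota(h(x),\phi_{\mathcal E}(x))$. Our upper bounds use random inputs and nonadaptive measurements. Our lower bound allows adaptive inputs and arbitrary adaptive POVMs.

*Quantum ML:* Training is as in [1]. The model interleaves $N_{\rm Q}$ uses of $\mathcal E$ with arbitrary known channels and obtains a memory state $\rho_{\mathcal E}$ of any size. It then receives independent requests $x_1,\dots,x_T\sim\mathcal D$. A channel that may depend on all the requests turns the memory into $T$ answer registers, which may be entangled.

To score the model, place $x$ at a uniformly random position, draw the other requests from $\mathcal D$, and keep only the answer to $x$. This defines a channel $\Lambda_x$ on the memory. The model *serves $T$ requests with error $\epsilon$* if, for each $\mathcal E\in\mathcal F$, there is a state $\rho'_{\mathcal E}$ with
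$$\tfrac23\rho'_{\mathcal E}\le\rho_{\mathcal E},\qquad \mathbb E_{x\sim\mathcal D}\,\iota\big(\Lambda_x(\rho'_{\mathcal E}),\phi_{\mathcal E}(x)\big)\le\epsilon .\tag{5}$$
The choice $\rho'_{\mathcal E}=\rho_{\mathcal E}$ covers models whose answers have mean infidelity at most $\epsilon$. The general form also lets training fail with probability $1/3$.

## III. Average-case prediction error

**Theorem 1.** *Fix $\mathcal D$, $\mathcal F$ and a measurable pure target. Suppose a quantum ML model uses $\mathcal E$ $N_{\rm Q}$ times and serves $T$ requests with error $\epsilon\in(0,1]$. Then, for every $\xi\in(0,1)$, a classical ML model achieves error $O(\epsilon)$ with probability at least $1-\xi$ using*
$$N_{\rm C}=O\!\left(\frac{mN_{\rm Q}\,2^{CR}+\log(1/\xi)}{\epsilon}\right)$$
*runs. Here $R$ is given by (2) and $C$ is a universal constant. The classical model draws its inputs from $\mathcal D$ and performs only the POVM in (3).*

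*Proof sketch.* We show that a set of targets at pairwise average infidelity above $400\epsilon$ has log-cardinality $O(mN_{\rm Q}2^{CR})$. Hypothesis selection on a maximal such set then gives the classical model.

Any larger set would support a prior that has large variance and yet is sharply concentrated in every fixed direction. For each input, we split the mean target state into its large and small eigenvalues. Producing weight on eigenvalues below $\lambda$ costs the memory of order $\log(1/\lambda)$ bits per unit of weight. The concentration of the prior makes these costs add over the requests. This logarithm is the source of the exponential in the theorem.

The large eigenvalues span a space of small dimension. If the answers tracked the target in that space, one measurement of the memory would reveal more about the target than the prior permits. So neither part can carry the variance. Appendix B gives the proof. ∎

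To recover Theorem 1 of [1], let the quantum model of that theorem compute its function $h_{\rm Q}$ at the end of training. Clip the values to $[-1,1]$, round them to precision $\sqrt\epsilon$, and store them. By (4), the model now serves any number of requests for the target of example 3 with error $\epsilon$. Taking $T\ge mN_{\rm Q}/\epsilon$ gives $N_{\rm C}=O(mN_{\rm Q}/\epsilon)$ for a learner that measures only $O$. The same conclusion thus holds if the quantum model answers only $mN_{\rm Q}/\epsilon$ random inputs, each with a single qubit in place of a number.

Theorem 1 can also be read as a learning curve. At any fixed confidence, the classical error after $N$ runs is
$$O\!\left(\epsilon+\frac{mN_{\rm Q}}{T\log(1+N/T)}\right).\tag{6}$$
The second term falls as $1/N$ until $N$ reaches $T$, and logarithmically afterwards. The next theorem shows that this slowdown occurs.

**Theorem 2.** *For each $\alpha\ge1$ there is $c_\alpha>0$ with the following property. For all $m,N_{\rm Q},T$ and $0<\epsilon\le c_\alpha$, there are a distribution $\mathcal D$ and a family $\mathcal F$ with pure outputs such that, for the target $\omega_{\mathcal E}$:*

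* *a quantum ML model with $N_{\rm Q}$ queries serves $T$ requests with error $\epsilon$;*
* *every classical ML model that achieves error $\alpha\epsilon$ with probability $2/3$ needs*
$$N_{\rm C}\ge c_\alpha\,\frac{mN_{\rm Q}}{\epsilon}\,2^{c_\alpha\min\{R,m\}} .$$

The two theorems match for $R\le m$. For larger $R$, the lower bound is already exponential in the number of qubits.

In particular, write $X=mN_{\rm Q}/\epsilon$. If a quantum model serves $\Omega(X/\log X)$ requests, then $\operatorname{poly}(X)$ classical runs suffice. If $T=o(X/\log X)$ and $\log X=o(m)$, the advantage can be superpolynomial.

## IV. Mixed output states

For mixed outputs there are two natural tasks. One is to produce a state of large overlap with $\omega_{\mathcal E}(x)$, as in purity amplification. The other is to reproduce $\omega_{\mathcal E}(x)$, with errors defined as in Section II.

**Theorem 3.** *Consider a quantum ML model that makes $N_{\rm Q}$ queries and gives $m$-qubit answers to $T$ requests. Classical ML models based on random Clifford measurements achieve the following with probability $0.99$.*

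*(a) For any $\gamma\in(0,1]$ and every channel $\mathcal E$,*
$$\mathbb E_x\operatorname{tr}[h(x)\omega_{\mathcal E}(x)]\ge\mathbb E_x\operatorname{tr}[\Lambda_x(\rho_{\mathcal E})\omega_{\mathcal E}(x)]-\gamma,$$
*using $N_{\rm C}=mN_{\rm Q}(2/\gamma)^{O(1)}2^{O(mN_{\rm Q}/(\gamma^2T))}$ runs.*

*(b) Suppose all outputs $\omega_{\mathcal E}(x)$ with $\mathcal E\in\mathcal F$ have rank at most $r$, and the model serves $T$ requests for them with error $\epsilon\in(0,1]$. Then error $O(\epsilon)$ is achieved using $N_{\rm C}=mN_{\rm Q}(2r/\epsilon)^{O(1)}2^{O(R)}$ runs.*

Part (a) assumes nothing about the channel or about the quality of the quantum model.

In part (b), a polynomial dependence on $r$ is necessary even when $T=\infty$. Consider the state $I/2^m$ and the states $(I+P)/2^m$ for non-identity Pauli operators $P$. A quantum model identifies a member of this family from $O(m)$ copies, whereas single-copy measurements require $2^{\Omega(m)}$ [1].

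## V. Conclusion and outlook

The limit on average-case quantum advantage found in [1] extends from expectation values to whole output states. For pure outputs, a superpolynomial saving in runs is possible only when the trained model wears out quickly, and Theorems 1 and 2 quantify how quickly.

The constants in our proofs are very large, and the optimal constant in the exponent remains open. The polynomial factors in Theorem 3 are also not optimized. Another question is which families admit a computationally efficient version of the classical model.

# Appendix

**Roadmap:** Appendix A discusses earlier work and the origin of our tools. Appendix B proves Theorem 1 and the learning curve (6). Appendix C constructs the examples of Theorem 2. Appendix D proves Theorem 3.

## A. Related works

*Limits on quantum advantage:* The closest result is Theorem 1 of [1]. We keep its plan of bounding a packing net and then selecting from it. For numerical predictions on all inputs, we obtain the same bound. The extension concerns what is predicted and how many predictions are made.

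*Learning with quantum outputs:* Bae and Acín showed that asymptotic cloning is state estimation [3]. Related limits hold for inductive learning [4] and general coherent inference [2]. Quantitative de Finetti theorems such as [7] have errors of order $\sqrt{\log(\text{dimension})/T}$, so they become useful once $T$ exceeds the number of stored qubits. Theorem 1 also covers $T$ below that number. Mo and Chiribella computed how long the advantage persists in learning a rotation [5]. Cloning and learning of stabilizer states are compared in [8].

*Consumable data and compression:* Gilboa, Jain and McClean proved that $T$ requests for a particular $d$-dimensional sampling task cost $\Omega(T\log(d/T))$ qubits [9]. Memory bounds for many copies are also known for specific families [10]. Proposition 1 below gives a logarithmic cost of this kind for every family, with the log-size of a packing net in the role of $d$. It was motivated by Macaulay's theorem [11], which limits the growth of $\dim\operatorname{span}\{\psi^{\otimes T}\}$ with $T$. The proof does not use that theorem.

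*Tools:* Lemma 2 adapts the proof that discrete Gaussians on lattices are subgaussian [12]. The norm estimate in Lemma 3 is of Cotlar–Stein type. Lemma 4 combines the Barnum–Knill argument [13], the use of one pretty good measurement for all inputs [14], and an information bound in the style of [15]. Lemma 7 is Le Cam–Birgé selection [16] with the test statistic of [17]. Appendix C uses Assouad's method and hides data in phases, as in the Bernstein–Vazirani problem.

## B. Proof of Theorem 1

Set $K=2mN_{\rm Q}$. We index channels by $a,b$, write $\rho_a$ for the state $\rho'$ in (5), and put $\tau_a(x)=\Lambda_x(\rho_a)$. Hermitian-valued functions of $x$ form a real Hilbert space with
$$\langle g,h\rangle=\mathbb E_x\operatorname{tr}[g(x)h(x)],\qquad\|g\|_{\mathcal D}^2=\langle g,g\rangle .$$
An unmarked norm is the operator norm, or the length of a vector. We write $P^\perp=I-P$ and often suppress $x$. Under $\mathbb E_{a,b}$, the indices are independent samples from the prior in use.

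### 1. Information-theoretic lower bound for quantum ML models

Define the pseudometric $d$ by
$$d(a,b)^2=\mathbb E_x\,\iota(\phi_a(x),\phi_b(x))=\tfrac12\|\phi_a-\phi_b\|_{\mathcal D}^2 .$$
A *$\delta$-packing* is a set whose distinct elements satisfy $d(a,b)^2>\delta$.

**Proposition 1.** *If a quantum model serves $T$ requests for a pure target with error $\epsilon$, then every $400\epsilon$-packing $A\subseteq\mathcal F$ has $\log|A|=O(K2^{CR})$.*

Lemmas 1–4 below do not use purity. We will apply them again in Appendix D.

#### a. Information in the memory

**Lemma 1.** *Every ensemble of the states $\rho_a$ has Holevo information at most $K$.*

*Proof.* Let $\mathcal R$ replace its input by $I/2^m$. Summing over Pauli operators gives $4^m\mathcal R(\cdot)=\sum_PP\mathcal E(\cdot)P$, so $4^m\mathcal R-\mathcal E$ is completely positive. Replacing the queries one at a time gives $\rho_{\mathcal E}\le4^{mN_{\rm Q}}\rho_{\mathcal R}$. Hence $\rho_a\le\frac32 4^{mN_{\rm Q}}\rho_{\mathcal R}\le e^K\rho_{\mathcal R}$. The Holevo information is at most the mean relative entropy $\mathbb E_aD(\rho_a\|\rho_{\mathcal R})\le K$. ∎

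#### b. A concentrated prior

**Lemma 2.** *Let $(g_a)_{a\in A}$ be finitely many vectors in a ball of radius $u$, and let $\beta>0$. There is a prior $\mu$ on $A$, with mean $c=\mathbb E_ag_a$, such that $\max_a\mu_a\le e^{\beta u^2/2}/|A|$ and*
$$\mathbb E_a\exp\langle g_a-c,h\rangle\le\exp\big(\|h\|_{\mathcal D}^2/(2\beta)\big)\quad\text{for all }h.\tag{7}$$

*Proof.* Let $c$ maximize $Z(c)=\sum_a\exp(-\beta\|g_a-c\|^2_{\mathcal D}/2)$. Let $\mu_a$ be the $a$-th summand divided by $Z(c)$. Stationarity gives $c=\mathbb E_ag_a$. Comparison with the center of the ball gives $Z(c)\ge|A|e^{-\beta u^2/2}$, which bounds $\mu_a$. Expanding the squares in $Z(c+h/\beta)\le Z(c)$ gives (7). ∎

#### c. The cost of many answers

**Lemma 3.** *Fix any prior, an integer $1\le t\le T$, and positive definite operators $q_a(x)$ and $S(x)$. Let*
$$W=\mathbb E_{x_1,\dots,x_t}\Big\|\mathbb E_a\bigotimes_{i=1}^t\big(S^{1/2}q_aS^{1/2}\big)(x_i)\Big\|.$$
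*Then*
$$t\,\mathbb E_{a,x}\operatorname{tr}[\tau_a(\log q_a+\log S)]\le K+\log W,\tag{8}$$
$$W^2\le\mathbb E_{a,b}\Big(\mathbb E_x\big\|q_a^{1/2}Sq_b^{1/2}\big\|^2\Big)^t.\tag{9}$$

*Proof.* Fix $x_1,\dots,x_t$. Put them at uniformly random distinct positions, fill the other positions from $\mathcal D$, and keep the $t$ corresponding answers. Call the resulting state $\sigma_a$. By Lemma 1 and data processing, this ensemble has Holevo information $\chi\le K$.

Let $Q_a=\bigotimes_iq_a(x_i)$ and $\mathbf S=\bigotimes_iS(x_i)$, and let bars denote averages over $a$. Joint convexity gives $\mathbb E_aD(\sigma_a\|Q_a)\ge D(\bar\sigma\|\bar Q)$, which rearranges to
$$\mathbb E_a\operatorname{tr}[\sigma_a\log Q_a]\le\chi+\operatorname{tr}[\bar\sigma\log\bar Q].$$
With $w=\|\mathbf S^{1/2}\bar Q\mathbf S^{1/2}\|$ we have $\bar Q\le w\mathbf S^{-1}$. Operator monotonicity of the logarithm then gives
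$$\mathbb E_a\operatorname{tr}[\sigma_a(\log Q_a+\log\mathbf S)]\le K+\log w .$$
The left side is a sum of one-register terms. Averaging over the inputs and applying Jensen's inequality proves (8).

Let $Y$ be the block row with entries $\sqrt{\mu_a}\,\mathbf S^{1/2}Q_a^{1/2}$. Then $w=\|YY^\dagger\|=\|Y^\dagger Y\|$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, so
$$w^2\le\mathbb E_{a,b}\prod_{i=1}^t\big\|(q_a^{1/2}Sq_b^{1/2})(x_i)\big\|^2 .$$
Averaging over the independent inputs proves (9). ∎

#### d. Answers in a subspace of small dimension

**Lemma 4.** *Let a prior with mean $c$ satisfy (7), and set $V=\mathbb E_a\|g_a-c\|_{\mathcal D}^2$. For any projectors $P(x)$ independent of $a$,*
$$\Big(\mathbb E_{a,x}\operatorname{tr}[\tau_aP(g_a-c)P]\Big)^2\le\mathbb E_x[\operatorname{rank}P]\,\sqrt{2KV/\beta}.$$

*Proof.* Let $\hat a$ be the outcome of the pretty good measurement on the memory. With $\bar\rho=\mathbb E_a\rho_a$ and inverses taken on its support,
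$$\Pr(a,\hat a)=\mu_a\mu_{\hat a}\operatorname{tr}[\rho_a\bar\rho^{-1/2}\rho_{\hat a}\bar\rho^{-1/2}].$$
Both marginals equal $\mu$. Holevo's theorem and Lemma 1 give $I(a:\hat a)\le K$.

For $u>0$, put
$$F=u\langle g_a-c,g_{\hat a}-c\rangle-\frac{u^2}{2\beta}\|g_{\hat a}-c\|^2_{\mathcal D}.$$
By (7), $e^F$ has mean at most one under $\mu\otimes\mu$. The Donsker–Varadhan inequality therefore gives $\mathbb EF\le K$ under the joint law. Optimizing over $u$ yields
$$\mathbb E\langle g_a-c,g_{\hat a}-c\rangle\le\sqrt{2KV/\beta}.\tag{10}$$

For a real function $\theta(a)$, let $Y=\mathbb E_a\theta(a)\rho_a$. Then $\mathbb E[\theta(a)\theta(\hat a)]=\|\bar\rho^{-1/4}Y\bar\rho^{-1/4}\|_2^2\ge0$. For Hermitian $H$ we have $\|\bar\rho^{1/4}H\bar\rho^{1/4}\|_2^2\le\operatorname{tr}[\bar\rho H^2]$. Cauchy–Schwarz thus gives
$$\big(\mathbb E_a\theta(a)\operatorname{tr}[\rho_aH]\big)^2\le\mathbb E[\theta(a)\theta(\hat a)]\operatorname{tr}[\bar\rho H^2].\tag{11}$$

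For each $x$, choose an orthonormal Hermitian basis $G_{x,j}$ of the operators supported on $P(x)$. Apply (11) to
$$\theta_{x,j}(a)=\operatorname{tr}[G_{x,j}(g_a(x)-c(x))],\qquad H_{x,j}=\Lambda_x^\dagger(G_{x,j}).$$
Since $\sum_jG_{x,j}^2=(\operatorname{rank}P)P$, the Kadison–Schwarz inequality gives $\sum_jH_{x,j}^2\le(\operatorname{rank}P)I$. Also, $\mathbb E_x\sum_j\mathbb E[\theta_{x,j}(a)\theta_{x,j}(\hat a)]$ is at most the left side of (10), because completing the basis adds nonnegative terms. Cauchy–Schwarz over $(x,j)$ finishes the proof. ∎

#### e. Packings at large distance

**Lemma 5.** *If $\delta\ge400\epsilon$ and $\delta\ge\min\{1,50K/T\}$, then every $\delta$-packing has $\log|A|\le7K$.*

*Proof.* For $\delta\ge1$ a packing has at most one element. Otherwise $t=\lceil50K/\delta\rceil\le T$. Apply Lemma 3 with the uniform prior, $S=I$ and $q_a=(I+\phi_a)/2$. The operator arithmetic–geometric mean inequality [18] gives
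$$\|q_a^{1/2}q_b^{1/2}\|\le\tfrac12\|q_a+q_b\|=1-\tfrac14\big(1-\sqrt{\operatorname{tr}\phi_a\phi_b}\big)\le1-\tfrac18\iota(\phi_a,\phi_b).$$
Hence $-t\epsilon\le K+\frac12\log(|A|^{-1}+e^{-t\delta/8})$, and
$$\min\{\log|A|,\ t\delta/8\}\le2K+\log2+2t\epsilon\le3K+t\delta/16 .$$
Since $50K\le t\delta\le51K$, the right side is smaller than $t\delta/8$ and at most $7K$. ∎

#### f. Packings at a single scale

**Lemma 6.** *Let $400\epsilon\le\delta\le1$, and suppose $\delta<d(a,b)^2\le16\delta$ for all distinct $a,b\in A$. Set*
$$t=\min\{T,\lceil K/\delta\rceil\},\qquad s=\exp\!\Big[10^5\Big(1+\frac K{\delta t}\Big)\Big].$$
*Then $\log|A|\le17s^6K$.*

*Proof.* Suppose not. Apply Lemma 2 to $g_a=\phi_a$ with $\beta=s^6K/\delta$, and note that $\beta\ge s^4t$. The vectors lie in a ball of squared radius $32\delta$, so $\max_a\mu_a\le1/2$. Therefore
$$V=\mathbb E_x\big(1-\operatorname{tr}c^2\big)=\mathbb E_{a,b}\,d(a,b)^2\in[\delta/2,\,16\delta].\tag{12}$$

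Let $P(x)$ project onto the eigenvalues of the state $c(x)$ that exceed $s^{-2}$. Define
$$\nu_a(x)=\|P^\perp\phi_a\|,\qquad w=\mathbb E_{a,x}\nu_a^2=\mathbb E_x\operatorname{tr}[cP^\perp].$$
From $c\le P+s^{-2}P^\perp$ we get $(1-s^{-2})\nu_a^2\le1-\operatorname{tr}[\phi_ac]$. The right side averages over $x$ to $\mathbb E_bd(a,b)^2$. Thus
$$\mathbb E_x\nu_a^2\le17\delta\quad\text{for every }a.\tag{13}$$

For a unit vector $v$, the triangle inequality gives
$$\nu_a\le\|P^\perp v\|+\|\phi_a^\perp v\|,\qquad\|P^\perp v\|\le\nu_a+\|\phi_a^\perp v\|,\qquad\|\phi_a^\perp Pv\|\le\|\phi_a^\perp v\|+\|P^\perp v\|.$$
For the first of these, split the target vector along $v$ and orthogonally to $v$. Squaring, and using $I-P\phi_aP=P^\perp+P\phi_a^\perp P$, we obtain
$$P^\perp\ge\tfrac12\nu_a^2I-\phi_a^\perp,\qquad I-P\phi_aP\le6\nu_a^2I+8\phi_a^\perp.\tag{14}$$

*Step 1: the small eigenvalues carry little weight.* Take
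$$S=P+sP^\perp,\qquad q_a=\phi_a+s^{-2}\phi_a^\perp .$$
By (5) and (14), the left side of (8) is at least $t(w/2-3\epsilon)\log s$.

To bound $W$, fix $a,b,x$ and put
$$z=\|\phi_aS\phi_b\|,\qquad y=\max\big\{\sqrt{\iota(\phi_a,\phi_b)},\ \nu_a,\ \nu_b\big\}.$$
Split $q_a^{1/2}Sq_b^{1/2}$ into blocks, using $\phi_a,\phi_a^\perp$ on the left and $\phi_b,\phi_b^\perp$ on the right. Since $S=I+(s-1)P^\perp$, each off-diagonal block has norm at most $(y+(s-1)y)/s=y$. Hence
$$\|q_a^{1/2}Sq_b^{1/2}\|\le\|M\|,\qquad M=\begin{pmatrix}z&y\\y&1/s\end{pmatrix}.$$

We claim that $\|M\|^2\le z^2+5y^2$. If $y^2\ge1/(4s)$, this follows from $\|M\|^2\le z^2+2y^2+s^{-2}$. Otherwise,
$$z\ge\sqrt{1-y^2}-(s-1)y^2\ge1-sy^2\ge\tfrac34 .$$
We have $\|M\|\ge z$ and $(\|M\|-z)(\|M\|-1/s)=y^2$, so $\|M\|\le z+2y^2/z$. Squaring proves the claim.

Next let $h_b=S\phi_bS-\phi_b$, so that $z^2\le1+\operatorname{tr}[\phi_ah_b]$. Because $c$ commutes with $P$,
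$$\operatorname{tr}[ch_b]=(s^2-1)\operatorname{tr}[\phi_b\,cP^\perp]\le\nu_b^2 .$$
Moreover, $\|h_b\|_2\le2(s-1)\nu_b+(s-1)^2\nu_b^2\le s^2\nu_b$. By (13), it follows that $\mathbb E_xy^2\le50\delta$, $\langle c,h_b\rangle\le17\delta$ and $\|h_b\|_{\mathcal D}^2\le17s^4\delta$. Consequently,
$$\mathbb E_x\|q_a^{1/2}Sq_b^{1/2}\|^2\le1+267\delta+\langle\phi_a-c,h_b\rangle .$$

Insert this into (9), use $1+u\le e^u$, and apply (7) for each fixed $b$:
$$W^2\le\exp\Big(267\delta t+\frac{17s^4\delta t^2}{2\beta}\Big)\le e^{276\delta t}.$$
Now (8) yields
$$w\le6\epsilon+\frac{2K/t+276\delta}{\log s}\le6\epsilon+0.003\,\delta.\tag{15}$$

*Step 2: the large eigenvalues cannot carry the variance.* Let $\lambda(x)=\|c(x)\|$. Since $\lambda^2\le\operatorname{tr}c^2\le\lambda$, equation (12) gives
$$\delta/4\le\mathbb E_x(1-\lambda)\le16\delta .\tag{16}$$

Let $P'(x)=P(x)$ if $\operatorname{rank}P(x)\ge2$, and $P'(x)=0$ otherwise. In the first case, $1-\lambda\ge(\operatorname{rank}P-1)s^{-2}$. So $\mathbb E_x\operatorname{rank}P'\le32s^2\delta$. By Lemma 4, the quantity $\Gamma=\mathbb E_{a,x}\operatorname{tr}[\tau_aP'(\phi_a-c)P']$ satisfies
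$$\Gamma^2\le32s^2\delta\sqrt{32K\delta/\beta}\le182\,\delta^2/s .$$

If $\operatorname{rank}P\le1$, then $1-\lambda\le\operatorname{tr}[cP^\perp]=\mathbb E_a\nu_a^2$. If $\operatorname{rank}P\ge2$, then (14) and $PcP\le\lambda I$ give
$$1-\lambda\le\mathbb E_a\Big(6\nu_a^2+8\operatorname{tr}[\tau_a\phi_a^\perp]+\operatorname{tr}[\tau_aP(\phi_a-c)P]\Big).$$
Averaging over $x$ and using (15), we find
$$\mathbb E_x(1-\lambda)\le6w+8\epsilon+\Gamma\le44\epsilon+0.018\,\delta+\delta\sqrt{182/s}<\delta/4 .$$
This contradicts (16). ∎

*Proof of Proposition 1.* Let $\mathcal M(\delta)$ be the largest size of a $\delta$-packing. Inside a $\delta$-packing, choose a maximal $4\delta$-packing and assign each element to a nearest chosen element. Each resulting cluster has squared diameter at most $16\delta$. Lemma 6 therefore gives, for $400\epsilon\le\delta\le1$,
$$\log\mathcal M(\delta)\le\log\mathcal M(4\delta)+K\,2^{O(1+R)}.$$
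Start from $\delta=400\epsilon$. Since $50K/T=100R\epsilon$, Lemma 5 applies after $O(\log(2+R))$ steps. Adding the contributions proves the proposition. ∎

### 2. Information-theoretic upper bound for classical ML models

We use the following fact from [19]. A random Clifford measurement of a state $\omega$ gives an unbiased estimate of $\operatorname{tr}[H\omega]$ with variance at most $3\operatorname{tr}H^2$, for any Hermitian $H$. With a random input, this estimates $\langle H,\omega\rangle$ with variance at most $4\|H\|^2_{\mathcal D}$. By median of means, $L$ such quantities can be estimated within $\eta$, with failure probability $\xi$, from
$$O\big(\eta^{-2}\max_k\|H_k\|_{\mathcal D}^2\log(2L/\xi)\big)\tag{17}$$
runs.

**Lemma 7.** *Let $\omega_1,\dots,\omega_L$ be known state-valued functions of $x$. Let $\omega$ be an unknown one with $\min_j\mathbb E_xB(\omega,\omega_j)^2\le\eta$. From $N$ independent samples $(x,\omega(x))$, measured separately, one can find $j$ with $\mathbb E_xB(\omega,\omega_j)^2\le100\eta$, with probability $1-\xi$. It suffices to take*

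*(i) $N=\lceil\eta^{-1}\log(2L/\xi)\rceil$, if all the states are probability distributions;*

*(ii) $N=O(r\eta^{-2}\log(2L/\xi))$, if every $\omega_j(x)$ has rank at most $r$.*

*Proof.* For each pair $j<k$ and each $x$, choose a POVM $\{M_o\}$ whose outcome distributions $p,q$ on $\omega_j(x),\omega_k(x)$ preserve their Bures distance [20]. Choose it on the span of the two supports, and add the complementary projector as one more outcome. In case (i), use the standard basis. With $0/0=0$, define
$$h_o=\frac{p_o-q_o}{p_o+q_o},\qquad H_{jk}(x)=\sum_oh_oM_o=-H_{kj}(x).$$
Then
$$\Delta_{jk}:=\langle H_{jk},\omega_j-\omega_k\rangle=\mathbb E_x\sum_oh_o^2(p_o+q_o)\ge\mathbb E_xB(\omega_j,\omega_k)^2 .$$

Let $i$ be an index with $\mathbb E_xB(\omega,\omega_i)^2\le\eta$. For the pair $i,k$, let $u$ and $p$ be the outcome distributions of $\omega$ and $\omega_i$. Then $\mathbb E_x\sum_o(\sqrt{u_o}-\sqrt{p_o})^2\le\eta$. We also have
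$$u-p=(\sqrt u-\sqrt p)^2+2\sqrt p\,(\sqrt u-\sqrt p).$$
Since $|h_o|\le1$, the Cauchy–Schwarz and triangle inequalities give
$$|\langle H_{ik},\omega-\omega_i\rangle|\le\eta+2\sqrt{\eta\Delta_{ik}},\qquad\mathbb E_x\sum_oh_o^2u_o\le\big(\sqrt{\Delta_{ik}}+\sqrt\eta\big)^2 .$$

Compute estimates $\hat H_{jk}=-\hat H_{kj}$ of $\langle H_{jk},\omega\rangle$ from the same data. With probability $1-\xi$, each $\hat H_{ik}$ has error at most $3\eta+2\sqrt{\eta\Delta_{ik}}$. In case (i), this follows from Bernstein's inequality for the empirical mean of $h_o$ and a union bound. In case (ii), it follows from (17), since $\|H_{ik}\|_{\mathcal D}^2\le2r$.

Output any $j$ such that
$$|\hat H_{jk}-\langle H_{jk},\omega_j\rangle|\le4\eta+4\sqrt{\eta\Delta_{jk}}\quad\text{for all }k\neq j.$$
On the good event, $i$ qualifies. If $j\ne i$ also qualifies, then $\Delta_{ij}\le8\eta+8\sqrt{\eta\Delta_{ij}}$, so $\Delta_{ij}\le81\eta$. The triangle inequality gives the claim. ∎

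### 3. Combining the upper and lower bound

Take a maximal $400\epsilon$-packing of $\mathcal F$. By Proposition 1, its size $L$ obeys $\log L=O(mN_{\rm Q}2^{CR})$. By maximality, the true channel is within squared distance $400\epsilon$ of one of its elements.

By (3), Lemma 7(i) applies to the outcome distributions with $\eta=400\kappa\epsilon$. Output the target of the selected element. By (3) again, its error is at most $4\cdot10^4\kappa^2\epsilon$. This proves Theorem 1.

To obtain (6), fix $\xi$. For some constant $C'$, the number of runs is at most $C'TRe^{C'R}\le T(e^{2C'R}-1)$. A model with error $\epsilon$ also has error
$$\epsilon'=\max\Big\{\epsilon,\ \frac{2C'mN_{\rm Q}}{T\log(1+N/T)}\Big\}.$$
If $\epsilon'\le1$, Theorem 1 at error $\epsilon'$ uses at most $N$ runs. If $\epsilon'>1$, then (6) is trivial.

## C. Examples saturating the bound

*Learning problem formulation.* Set $p=20\alpha\epsilon$, and take $c_\alpha$ small enough that $p\le1/2$. Define
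$$\ell=\max\Big\{1,\ \min\big\{m,\lfloor R/(40\alpha)^3\rfloor\big\}\Big\},\qquad v=2^\ell-1,\qquad J=N_{\rm Q}\Big\lfloor\frac m\ell\Big\rfloor\ge\frac{mN_{\rm Q}}{2\ell}.$$
The channels are indexed by signs $z\in\{\pm1\}^{J\times v}$. On $\ell$ qubits, let
$$U_j=|0\rangle\langle0|+\sum_{y=1}^vz_{jy}|y\rangle\langle y|,\qquad|\psi_j\rangle=\frac1{\sqrt v}\sum_{y=1}^vz_{jy}|y\rangle,\qquad|\phi_j\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|\psi_j\rangle .$$
Divide the indices $j$ into $N_{\rm Q}$ groups of equal size. Let $W_i$ be the tensor product of the $U_j$ in group $i$, padded with identities to $m$ qubits.

For large enough $n$, assign distinct input strings to the labels $j\le J$ and to the pairs $(i,u)$ with $i\le N_{\rm Q}$ and $u\in\{0,1\}^m$. The Kraus operators of $\mathcal E_z$ are
$$|\phi_j\rangle\langle j|\ \ (j\le J),\qquad W_i\sum_u|u\rangle\langle i,u|\ \ (i\le N_{\rm Q}),\qquad|0\rangle\langle x|\ \ (x\text{ unused}),$$
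with outputs padded by zeros. Let $\mathcal D$ be uniform on the inputs $j$.

Every basis input produces a pure state. Since $W_i$ is diagonal, the output on a basis input depends on $z$ only for the inputs $j$.

*Upper bound on the quantum query complexity.* With $N_{\rm Q}$ queries, a quantum model applies every $U_j$ once to a state of its choice. If $\ell=1$, it applies them to $|+\rangle$, learns $z$ exactly, and makes no error.

Suppose $\ell\ge2$, and let $q=\lceil\epsilon/(2p^2)\rceil$. For each $j$, the model uses $U_j$ to prepare the state proportional to $\sqrt{1-p}\,|0\rangle+\sqrt{qp}\,|\psi_j\rangle$. It splits this state into $q$ shares with the isometry
$$|0\rangle\mapsto|0\rangle^{\otimes q},\qquad|y\rangle\mapsto\frac1{\sqrt q}\sum_{k=1}^q|0\rangle^{\otimes(k-1)}|y\rangle|0\rangle^{\otimes(q-k)}\quad(y\neq0).$$
Each share has reduced state
$$\frac{|\phi_j\rangle\langle\phi_j|+(q-1)p\,|0\rangle\langle0|}{1+(q-1)p}.$$
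Its infidelity with $\phi_j$ is at most $(q-1)p^2\le\epsilon/2$.

On request $j$, the model hands over an unused share. If none remains, it answers $|0\rangle$, with infidelity $p$. By Markov's inequality, a given request finds no share with probability at most $T/(Jq)$. The resulting contribution to the error is at most
$$\frac{pT}{Jq}\le\frac{2p^3T}{J\epsilon}\le\frac{4(20\alpha)^3\ell}{R}\,\epsilon\le\frac\epsilon2 .$$
So the model serves $T$ requests with error $\epsilon$.

*Lower bound on the classical query complexity.* Draw $z$ uniformly. Round each prediction $h(j)$ to a nearest state of the form $\phi_j$ in the metric $\sqrt\iota$. This produces signs $\hat z$ and multiplies the infidelity by at most four.

If a fraction $\Delta_j$ of the signs in row $j$ is wrong, the rounded infidelity is $1-(1-2p\Delta_j)^2\ge2p\Delta_j$. Error at most $\alpha\epsilon$ therefore implies that the overall fraction $\Delta$ of wrong signs is at most $0.1$. A model that succeeds with probability $2/3$ has $\mathbb E\Delta\le0.4$.

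Fix $(j,y)$ and all signs other than $z_{jy}$. Let $k=\lfloor v/(400p)\rfloor$. Modify the model so that it stops and guesses if it is about to query $j$ for the $(k+1)$-th time. The modified model can be simulated by a measurement on $k$ copies of $\phi_j$.

The two possible $k$-copy states have trace distance
$$\sqrt{1-(1-2p/v)^{2k}}\le\sqrt{4kp/v}\le0.1 .$$
So the modified model gets $z_{jy}$ wrong with probability at least $0.45$. It differs from the original model with probability at most $\mathbb EN_j/(k+1)$, where $N_j$ counts the queries to $j$. Averaging over the other signs and over $(j,y)$ gives
$$0.4\ge\mathbb E\Delta\ge0.45-\frac{N_{\rm C}}{J(k+1)} .$$
It follows that
$$N_{\rm C}\ge\frac{Jv}{8000\,p}\ge\frac{mN_{\rm Q}}{320000\,\alpha\epsilon}\cdot\frac{2^\ell-1}{\ell}.$$
Finally, $(2^\ell-1)/\ell\ge2^{\ell/2-1}$ and $\ell\ge\min\{m,R/(2(40\alpha)^3)\}$. This proves Theorem 2.

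## D. Proof of Theorem 3

We keep the notation of Appendix B. For part (a), let $\mathcal F$ contain all channels, let $\rho_a$ be the actual memory state, and set the parameters to $r=1$ and $\epsilon=\gamma^2/200$. In both parts, put
$$t=\min\{T,\lceil K/\epsilon\rceil\},\qquad s=\frac r\epsilon\exp\Big(1+\frac K{\epsilon t}\Big),\qquad\beta=s^{55}K .$$
Then $s\ge e$, $t\le sK$ and $\beta=K(2r/\epsilon)^{O(1)}2^{O(R)}$.

Let $A\subseteq\mathcal F$ be any finite set with $\log|A|>\beta$. Apply Lemma 2 to the answers $g_a=\tau_a$, which lie in the unit ball. The resulting prior has $\max_a\mu_a\le1/2$, so two independent indices differ with probability at least $1/2$. Let $P(x)$ project onto the eigenvalues of $c(x)=\mathbb E_a\tau_a(x)$ that exceed $s^{-7}$. Its rank is at most $s^7$.

### 1. Large eigenvalues

Let $\Gamma=\mathbb E_{a,x}\|P(\tau_a-c)P\|_2^2$. This equals $\mathbb E_{a,x}\operatorname{tr}[\tau_aP(\tau_a-c)P]$, so Lemma 4 gives $\Gamma^2\le s^7\sqrt{2K/\beta}\le s^{-20}$. Hence
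$$\mathbb E_{a,b,x}\|P(\tau_a-\tau_b)P\|_1\le\sqrt{2s^7\Gamma}\le1/s\le\epsilon.\tag{18}$$

### 2. Small eigenvalues

Let $G_a=P^\perp\tau_aP^\perp$. Then $\|G_b\|_{\mathcal D}\le1$ and
$$0\le\langle G_a,G_b\rangle\le s^{-7}+Y,\qquad Y=\langle\tau_a-c,G_b\rangle .$$
Use $Y_+^k\le(k/(eu))^ke^{uY}$ with $u=\sqrt{k\beta}$. By (7), $\mathbb EY_+^k\le(k/\beta)^{k/2}$. For $1\le k\le t$, Minkowski's inequality then gives
$$\mathbb E_{x_1,\dots,x_k}\Big\|\mathbb E_a\bigotimes_{i=1}^kG_a(x_i)\Big\|_2^2=\mathbb E_{a,b}\langle G_a,G_b\rangle^k\le(2s^{-7})^k\le s^{-6k}.$$

Apply (8) with $S=I$ and $q_a=I+s^2G_a$. Expanding the tensor product gives
$$W\le\sum_{k=0}^t\binom tks^{2k}s^{-3k}\le e^{t/s}.$$
Let $\Theta_a(x)$ project onto the eigenvalues of $G_a(x)$ that are at least $1/s$. Since $\log q_a\ge(\log s)\Theta_a$,
$$\mathbb E_{a,x}\operatorname{tr}[\tau_a\Theta_a]\le\frac{K/t+1/s}{\log s}\le\epsilon .\tag{19}$$
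The remainder $E_a=\sqrt{\tau_a}\,(P^\perp-\Theta_a)\sqrt{\tau_a}$ has the same nonzero eigenvalues as $G_a(P^\perp-\Theta_a)$. Thus
$$0\le E_a\le\tau_a,\qquad\|E_a\|\le1/s.\tag{20}$$

### 3. Proof of part (a)

By (19) and (20),
$$\mathbb E_{a,x}\operatorname{tr}[P^\perp\tau_a^2]=\mathbb E_{a,x}\big(\operatorname{tr}[\Theta_a\tau_a^2]+\operatorname{tr}[E_a\tau_a]\big)\le2\epsilon .$$
Also $\|\tau_a-P\tau_aP\|_2^2\le2\operatorname{tr}[P^\perp\tau_a^2]$. Splitting $\tau_a-\tau_b$ into its $P$-block and the rest gives
$$\mathbb E_{a,b}\|\tau_a-\tau_b\|_{\mathcal D}^2\le2\Gamma+16\epsilon\le17\epsilon .$$
So $A$ contains distinct $a,b$ with $\|\tau_a-\tau_b\|_{\mathcal D}^2\le34\epsilon\le\gamma^2/4$.

A maximal set of answer functions at pairwise distance above $\gamma/2$ therefore has at most $e^\beta$ elements. Since $\|\omega_{\mathcal E}\|_{\mathcal D}\le1$, one of them has overlap with $\omega_{\mathcal E}$ within $\gamma/2$ of the quantum model's overlap. Estimate all the overlaps within $\gamma/4$ using (17), and output the function with the largest estimate. This takes $O(\beta/\gamma^2)$ runs.

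### 4. Proof of part (b)

Let $\Pi_a(x)$ project onto the support of $\omega_a(x)$. Monotonicity of fidelity gives $\operatorname{tr}[\tau_a\Pi_a^\perp]\le\iota(\tau_a,\omega_a)$. By (20), $\operatorname{tr}E_a\le r/s+\operatorname{tr}[\tau_a\Pi_a^\perp]$. Together with (19), this yields
$$\mathbb E_{a,x}\operatorname{tr}[\tau_aP^\perp]\le3\epsilon .$$

The Bures distance extends to a metric on positive semidefinite matrices by
$$B(\sigma,\sigma')=\min\{\|U-U'\|_2:UU^\dagger=\sigma,\ U'U'^\dagger=\sigma'\};$$
see [21]. Choosing $U=\sqrt\tau$ and $U'=P\sqrt\tau$ gives $B(\tau,P\tau P)^2\le\operatorname{tr}[\tau P^\perp]$. The Powers–Størmer inequality gives $B(\sigma,\sigma')^2\le\|\sigma-\sigma'\|_1$.

Apply the triangle inequality along $\omega_a,\ \tau_a,\ P\tau_aP,\ P\tau_bP,\ \tau_b,\ \omega_b$. With (18), we obtain
$$\mathbb E_{a,b,x}B(\omega_a,\omega_b)^2\le5(2\epsilon+3\epsilon+\epsilon+3\epsilon+2\epsilon)=55\epsilon .$$
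So $A$ contains distinct $a,b$ with $\mathbb E_xB(\omega_a,\omega_b)^2\le110\epsilon$.

A maximal subset of $\mathcal F$ with no such pair therefore has at most $e^\beta$ elements. Lemma 7(ii), applied to this subset with $\eta=110\epsilon$, achieves error $O(\epsilon)$ from $O(r\beta/\epsilon^2)$ runs. This proves Theorem 3. ∎
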